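# Belief-Proof Cooperation in Cournot Networks of Complements

Claude

*Autonomous unpublished manuscript*

**Abstract** A coalition that leaves a Cournot agreement must guess how the outsiders will regroup. We ask on which networks this guess is irrelevant. Neighbors sell complements, inverse demand is linear with symmetric cross effects, and total revenue is strictly concave. We prove that every such market with constant marginal costs on a given graph has a profit allocation that no coalition blocks under any belief if and only if the graph has maximum degree at most two. Sufficiency extends to non-decreasing concave marginal costs, and can fail for convex ones. For agents with a common demand intercept and a common constant marginal cost, exactly one connected graph joins the paths and cycles: the star with three leaves. On an arbitrary graph with constant marginal costs, stability is restored if deviators expect a suitable split of the outsiders into at most two coalitions.

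**Keywords** Cooperative game, Cournot competition, Core, Coalitional beliefs, Complements

## 1 Introduction

In a game with externalities, the worth of a coalition depends on how the other agents organize, so each belief about them defines a different core. The outsiders may be expected to stay together or to fall apart [2,3], to form sufficiently many groups [1,4], or to regroup at random [5,6]. These works fix the game and look for beliefs under which full cooperation survives.

Lekeas [1] does this for differentiated Cournot agents on a complete graph. His Theorem 3 asserts that when the products are complements, cooperation survives under all beliefs. This is a desirable property, because whoever drafts an agreement cannot observe beliefs. We will see that the assertion is true for at most three agents and false for four or more. The triangle, however, is a cycle as well as a clique, which suggests varying the graph.

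> **Basic Question:** *On which networks of complements can the profit be divided so that no coalition deviates, whatever it believes?*

We show that, when link strengths and constant marginal costs are arbitrary, the connected networks with this property are exactly the paths and the cycles. There is no bound on the number of agents.

The closest earlier result that we know is by Gabszewicz, Marini and Tarola [7]. They prove core non-emptiness for price competition along a ladder of equally spaced qualities. With linear demands such a ladder is one particular weighted path, and our theorem covers every spacing (Corollary 1). Cores of Cournot markets with asymmetric substitutes are studied in [8]. Our payoffs are of the network type of [9]. On a path we use the average of two marginal vectors, a rule known from games without externalities [10,11]. The new point is that this rule, applied to an auxiliary game, withstands every reaction of the outsiders. A line structure alone does not ensure this: in river sharing, the core can be empty when outsiders cooperate [12].

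Section 2 describes the model, section 3 bounds the worth of a coalition, section 4 answers the Basic Question, and section 5 concludes.

## 2 The model

The agents $N=\{1,\dots,n\}$ are the nodes of a graph $G$, whose edges record which products are complements. Let $\Gamma=(g_{ik})$ be a symmetric matrix with $g_{ik}>0$ on the edges of $G$ and $g_{ik}=0$ elsewhere. Agent $i$ produces $q_i\ge0$ and sells at the price
$$P_i=a_i-q_i+\sum_k g_{ik}q_k .$$
Its cost $C_i$ is convex and continuously differentiable, with $C_i(0)=0$ and $C_i'(0)\le a_i$. Its profit is $\pi_i(q)=P_iq_i-C_i(q_i)$. We always assume
$$K:\quad\text{the largest eigenvalue $\rho$ of $\Gamma$ is less than $1$,}$$
which says that total revenue is strictly concave. We call these data a *market on $G$*.

A market is *linear* if $C_i(q_i)=c_iq_i$ for all $i$. We then call $\alpha_i=a_i-c_i\ge 0$ the *margin* of $i$. A linear market is *uniform* if all agents have the same positive margin and all edges have the same weight $g$. The complements case of [1] is the uniform market on a clique, with $\gamma=-g$, and there $K$ reads $\gamma>-1/(n-1)$.

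Given a partition $\mathcal P$ of $N$, its coalitions choose quantities simultaneously, each maximizing its joint profit. The equilibrium is unique, as shown below. Let $v^{\mathcal P}(S)$ be the equilibrium profit of $S\in\mathcal P$. Write $x$ for the quantities of the grand coalition and $v(N)$ for its profit.

A *belief* of $S$ is a partition $\mathcal P$ containing $S$. An *allocation* is a vector $y$ with $y(N)=v(N)$, where $y(S)=\sum_{i\in S}y_i$. We call $y$ *belief-proof* if
$$y(S)\ge v^{\mathcal P}(S)\qquad\text{for all }\mathcal P\text{ and all }S\in\mathcal P .$$
These allocations form what is usually called the optimistic core. They also deter coalitions with probabilistic beliefs.

Throughout, $T=N\setminus S$ denotes the outsiders. Subscripts denote subvectors and submatrices, and inequalities between vectors or matrices are entrywise.

## 3 The worth function

For $A\subseteq N$ and $\xi,t\in\mathbb R_+^A$, put
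$$F_A(\xi)=\sum_{i\in A}\big(a_i\xi_i-\xi_i^2-C_i(\xi_i)\big)+\xi^\top\Gamma_{AA}\xi,\qquad \Phi_A(t)=\max_{\xi\ge0}\{F_A(\xi)+t^\top\xi\}.$$
By $K$, the function $F_A$ is strongly concave. Hence the maximizer $\Psi_A(t)$ is unique, and $\nabla\Phi_A=\Psi_A$ by the envelope theorem. Our auxiliary game is
$$u(A)=\Phi_A(0),$$
the profit of $A$ when nobody else produces. Note that $u(\emptyset)=0$ and $u(N)=v(N)$.

For $t\ge0$, let $\psi_i(t)\ge 0$ be the solution $q_i$ of $2q_i+C_i'(q_i)=a_i+t$. This function is increasing and $\frac12$-Lipschitz. Let $\Gamma^{\mathcal P}$ be obtained from $\Gamma$ by deleting the edges between different coalitions of $\mathcal P$. Applying $\psi$ coordinatewise, the first-order conditions for an equilibrium and for $\xi=\Psi_A(t)$ are, respectively,
$$q=\psi\big((\Gamma+\Gamma^{\mathcal P})q\big),\qquad \xi=\psi(t+2\Gamma_{AA}\xi).\tag{1}$$
They are necessary and sufficient by concavity.

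Since $0\le\Gamma+\Gamma^{\mathcal P}\le2\Gamma$, both right-hand sides are increasing contractions of the non-negative orthant, with constant $\rho$ in the Euclidean norm. Each equation therefore has a unique solution, obtained by iteration from $0$. Induction on the iterates gives two facts.

* The equilibrium $q^{\mathcal P}$ increases with the matrix $\Gamma+\Gamma^{\mathcal P}$. In particular, $q^{\mathcal P}\le x$.
* If all marginal costs $C_i'$ are concave, every coordinate of $\Psi_A$ is convex. Indeed, each $\psi_i$ is then increasing and convex, being the inverse of an increasing concave function.

Let $\bar v(S)=v^{\{S,T\}}(S)$ be the worth of $S$ when the outsiders stay together, and let $\bar v(N)=v(N)$.

**Proposition 1** *An allocation $y$ is belief-proof if and only if $y(S)\ge\bar v(S)$ for every $S$ that is connected in $G$.*

**Proof:** Necessity is clear. For sufficiency, note that $v^{\mathcal P}(S)=\Phi_S(\Gamma_{ST}q_T^{\mathcal P})$ and that $\Phi_S$ is increasing. Merging the outsiders raises $q^{\mathcal P}$, so $v^{\mathcal P}(S)\le\bar v(S)$. Splitting $S$ into its connected components $S^1,\dots,S^r$ changes neither $\Gamma^{\mathcal P}$ nor the equilibrium. Hence $v^{\mathcal P}(S)\le\sum_l\bar v(S^l)\le y(S)$. $\Box$

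The next bound is our main tool. It applies when the outsiders lie on two separate sides of $S$.

**Proposition 2** *Suppose that marginal costs are concave. Let $T$ be the disjoint union of two sets $L$ and $R$, possibly empty, with no edge between them. Then*
$$\bar v(S)\le\tfrac12\big[u(L\cup S)-u(L)\big]+\tfrac12\big[u(S\cup R)-u(R)\big].\tag{2}$$

**Proof:** Let $q$ be the equilibrium in which $S$ faces the single coalition $T$, and put $t=\Gamma_{LS}q_S$. As no edge joins $L$ to $R$, equation (1) gives $q_L=\Psi_L(t)$. In the problem defining $u(L\cup S)$, the members of $S$ may produce $q_S$ while those of $L$ optimize. Thus
$$u(L\cup S)\ge F_S(q_S)+\Phi_L(2t).$$
The function $\tau\mapsto t^\top\Psi_L(\tau t)$ is convex, so Jensen's inequality gives
$$\Phi_L(2t)-\Phi_L(0)=\int_0^2t^\top\Psi_L(\tau t)\,d\tau\ \ge\ 2\,t^\top\Psi_L(t)=2\,q_S^\top\Gamma_{SL}q_L .$$
Therefore
$$u(L\cup S)-u(L)\ge F_S(q_S)+2\,q_S^\top\Gamma_{SL}q_L .$$
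The same holds with $R$ in place of $L$. The average of the two right-hand sides is $F_S(q_S)+q_S^\top\Gamma_{ST}q_T=\bar v(S)$. $\Box$

In words, the marginal contribution of $S$ to one side counts the benefit that $S$ draws from that side at least twice. An average over two sides therefore covers both benefits. To see what happens with three sides, we compute the worth of a single deviator.

**Proposition 3** *In a linear market, fix $i$ and let $T=N\setminus\{i\}$. Put $h_i=(\Gamma x)_i$ and $m_i=\Gamma_{iT}(I-\Gamma_{TT})^{-1}\Gamma_{Ti}$. Then*
$$\bar v(\{i\})=\frac{4\big((2-m_i)x_i-h_i\big)^2}{(4-m_i)^2},\qquad \pi_i(x)=x_i(x_i-h_i).\tag{3}$$
*Moreover, suppose that $\Gamma=\varepsilon W$, with $W=(w_{ik})$ and $\alpha$ fixed, and that*
$$Q(W,\alpha)=\sum_i\Big[\Big(\sum_kw_{ik}\alpha_k\Big)^2-2\alpha_i^2\sum_kw_{ik}^2\Big]>0 .\tag{4}$$
*Then there is no belief-proof allocation for any sufficiently small $\varepsilon>0$.*

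**Proof:** We have $0\le m_i<1$, because $1-m_i$ is a Schur complement in the positive definite matrix $I-\Gamma$. By (1), $\alpha_i=2(x_i-h_i)$, which gives the formula for $\pi_i(x)$. If $q$ is the equilibrium in which $i$ faces $T$, then
$$x_T=(I-\Gamma_{TT})^{-1}\big(\tfrac12\alpha_T+\Gamma_{Ti}x_i\big),\qquad q_T=(I-\Gamma_{TT})^{-1}\big(\tfrac12\alpha_T+\tfrac12\Gamma_{Ti}q_i\big).$$
Hence
$$2q_i=\alpha_i+\Gamma_{iT}q_T=2x_i-h_i-m_ix_i+\tfrac12m_iq_i .$$
Solving for $q_i$ and using $\bar v(\{i\})=q_i^2$ gives (3).

Subtracting the two expressions in (3), we get
$$\bar v(\{i\})-\pi_i(x)=\frac{4h_i^2+m_i^2x_ih_i+(3m_i^2-8m_i)x_i^2}{(4-m_i)^2}.$$
For $\Gamma=\varepsilon W$ we have
$$x_i=\tfrac12\alpha_i+O(\varepsilon),\qquad h_i=\tfrac\varepsilon2(W\alpha)_i+O(\varepsilon^2),\qquad m_i=\varepsilon^2\sum_kw_{ik}^2+O(\varepsilon^3).$$
Summing over $i$ yields
$$\sum_i\bar v(\{i\})-v(N)=\frac{\varepsilon^2}{16}\,Q(W,\alpha)+O(\varepsilon^3).$$
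When this is positive, no allocation satisfies all the single agents. $\Box$

## 4 The core

**Theorem 1** *For a graph $G$ the following are equivalent.*

*(i) Every node of $G$ has degree at most two.*

*(ii) Every market on $G$ with concave marginal costs has a belief-proof allocation.*

*(iii) Every linear market on $G$ has a belief-proof allocation.*

*On the path $1,2,\dots,n$, with concave marginal costs, one such allocation is*
$$y_i=\tfrac12\big[u(\{1,\dots,i\})-u(\{1,\dots,i-1\})\big]+\tfrac12\big[u(\{i,\dots,n\})-u(\{i+1,\dots,n\})\big].\tag{5}$$

**Proof:** Clearly (ii) implies (iii). To show that (i) implies (ii), we may treat the components of $G$ separately, since they do not interact. Each is a path or a cycle.

*Paths.* The sum of (5) over $N$ is $u(N)=v(N)$. A connected coalition $S$ is an interval. The sum of (5) over $S$ telescopes to the right-hand side of (2), where $L$ and $R$ are the agents to the left and right of $S$. Propositions 1 and 2 show that $y$ is belief-proof.

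*Cycles.* Here the outsiders of an arc are connected, so we first unroll the cycle. For an integer $\ell\ge 1$, form a cycle of $\ell n$ agents by repeating the intercepts, costs and weights $\ell$ times. A positive eigenvector of $\Gamma$, repeated $\ell$ times, is a positive eigenvector of the new matrix. Thus $K$ holds with the same $\rho$. Delete one edge to obtain a path, on which $K$ also holds.

Fix a non-empty $S\subseteq N$ and let $\tilde S$ consist of all copies of its members. Let $\tilde S$ face its complement. Denote the equilibria on the long cycle and on the path by $\hat q$ and $q$, and the corresponding contractions in (1) by $\hat H$ and $H$. By uniqueness, $\hat q$ is the original equilibrium repeated $\ell$ times. So $\tilde S$ earns $\ell\,\bar v(S)$ on the long cycle.

All coordinates of $\hat q$ and $q$ lie in $[0,\max_ix_i]$. The vectors $\hat H(\hat q)$ and $H(\hat q)$ differ in at most two coordinates, by amounts bounded independently of $\ell$. From
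$$\|\hat q-q\|_2\le\|\hat H(\hat q)-H(\hat q)\|_2+\rho\,\|\hat q-q\|_2$$
we get $\|\hat q-q\|_2=O(1)$, and so $\|\hat q-q\|_1=O(\sqrt\ell)$ as $\ell\to\infty$.

Each agent's profit is a Lipschitz function of its own and its neighbors' quantities, with a constant independent of $\ell$. The deleted edge contributes $O(1)$ to profits. Hence $\tilde S$ earns $\ell\,\bar v(S)+O(\sqrt\ell)$ on the path. This includes the case $S=N$.

Now take the allocation (5) on the path, and let $y_i^\ell$ be the average payoff of the $\ell$ copies of $i$. Since (5) is belief-proof,
$$y^\ell(S)\ge\bar v(S)-O(\ell^{-1/2})\quad\text{for all }S,\qquad y^\ell(N)=v(N)+O(\ell^{-1/2}).$$
These relations bound the sequence $(y^\ell)$, and any limit point is a belief-proof allocation of the original cycle.

*(iii) implies (i).* Suppose that some node has three incident edges. Give these edges weight $1$ in $W$, give that node margin $\frac12$, and give all other nodes margin $1$. If the remaining edges have weight zero, then
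$$Q=\big(9-\tfrac32\big)+3\big(\tfrac14-2\big)=\tfrac94 .$$
So $Q$ stays positive when they have small positive weights, and Proposition 3 contradicts (iii). $\Box$

> **Answer 1:** *On paths and cycles with concave marginal costs, one allocation deters every coalition under every belief, however unequal the agents and links are. One agent with three neighbors is enough to lose this guarantee.*

Quantity competition with complements has the same form as price competition with substitutes [13]. So Theorem 1 also applies to the quality ladder. Let $0=\theta_0<\theta_1<\dots<\theta_n$ be qualities. Firms have zero costs, set prices $p_i\ge0$, and face the linear demands
$$D_i=\tau_{i+1}-\tau_i,\qquad \tau_i=\frac{p_i-p_{i-1}}{\theta_i-\theta_{i-1}}\ \ (1\le i\le n),\qquad p_0=0,\quad \tau_{n+1}=1.\tag{6}$$

**Corollary 1** *In the price game with demands (6), for any qualities, it is belief-proof to give each firm $i$ the amount $(\theta_i-\theta_{i-1})/8$ and to give firm $n$ an additional $\theta_n/8$.*

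**Proof:** Write $D=e_n-\Lambda p$, where $e_n$ is the last unit vector. The matrix $\Lambda$ is symmetric and tridiagonal, with negative entries next to the diagonal. It is positive definite, since
$$p^\top\Lambda p=\sum_i\frac{(p_i-p_{i-1})^2}{\theta_i-\theta_{i-1}}.$$
In the variables $q_i=\sqrt{\Lambda_{ii}}\,p_i$, the game is therefore a linear market on a path. We have $u(A)=0$ if $n\notin A$. Maximizing over the price increments gives $u(\{i,\dots,n\})=(\theta_n-\theta_{i-1})/4$. Now apply (5). $\Box$

The authors of [7] report that their core can be empty when qualities are unequally spaced. Corollary 1 shows that this cannot happen in the game defined by (6). We have not traced the source of the difference.

The concavity assumption in Theorem 1 cannot be dropped. On cycles, the linear model lies on the boundary of the stable ones.

**Proposition 4** *Consider a cycle with $n\ge4$, a common weight $g$, a common intercept $a$ and a common smooth cost $C$ with $C'(0)<a$. Let $p=\psi(0)$ be the output of an isolated agent. If $C'''(p)>0$, there is no belief-proof allocation for any sufficiently small $g>0$.*

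**Proof:** Write $\psi(t)=p+rt+\frac\kappa2t^2+O(t^3)$. Here $p>0$, $r=1/(2+C''(p))$ and $\kappa=-r^3C'''(p)<0$. Let $\phi=\Phi_{\{i\}}$, so that $\phi'=\psi$.

In the grand coalition everybody produces
$$x=\psi(4gx)=p+4rp\,g+(16r^2p+8\kappa p^2)g^2+O(g^3).$$
By the envelope theorem, the derivative of $v(N)/n$ with respect to $g$ is $2x^2$. Hence
$$\frac{v(N)}n=\phi(0)+2p^2g+8rp^2g^2+\big(32r^2p^2+\tfrac{32}3\kappa p^3\big)g^3+O(g^4).$$

Now number the agents modulo $n$ and let agent $0$ face all the others. By symmetry $q_{-1}=q_1$. Agent $2$ is not adjacent to $0$, so $q_0=p+2rp\,g+O(g^2)$ and $q_2=p+4rp\,g+O(g^2)$. Then
$$q_1=\psi(gq_0+2gq_2)=p+3rp\,g+\big(10r^2p+\tfrac92\kappa p^2\big)g^2+O(g^3),$$
and
$$\bar v(\{0\})=\phi(2gq_1)=\phi(0)+2p^2g+8rp^2g^2+\big(32r^2p^2+\tfrac{31}3\kappa p^3\big)g^3+O(g^4).$$
So the worth of every single agent exceeds $v(N)/n$ by $-\frac13\kappa p^3g^3+O(g^4)$, which is positive for small $g$. $\Box$

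The proof that (iii) implies (i) used unequal margins. If the margins are equal, as in [1], one more network survives. Call the star with three leaves a *claw*.

**Theorem 2** *Every linear market on $G$ with a common positive margin has a belief-proof allocation if and only if every component of $G$ is a path, a cycle or a claw.*

**Proof:** Suppose that some component is none of these. Then it contains three edges at one node and a fourth edge meeting at least one of them. Give the three edges weight $1$, the fourth weight $\frac12$, and the rest weight zero. With all margins equal to $1$, (4) becomes
$$Q=2\sum_{\{e,e'\}}w_ew_{e'}-2\sum_ew_e^2\ \ge\ 2\big(3+\tfrac12\big)-2\big(3+\tfrac14\big)>0,$$
where the first sum runs over pairs of distinct edges that meet. This remains true when the other edges get small positive weights, and Proposition 3 applies.

For the converse, by Theorem 1 only the claw needs attention. Let its center be $0$ and its leaves be $k=1,2,3$, with weights $g_k$. By scaling, take the margin to be $2$. We give each leaf $k$ the amount $\bar v(\{k\})$ and give the rest to the center. By Proposition 1, it suffices to check the proper coalitions $S$ that contain the center.

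If $S$ omits one leaf $k$, then $\bar v(S)+\bar v(\{k\})\le v(N)$, because both profits are earned at the same quantities.

If $S$ omits two leaves $k$ and $l$, apply (2) to $S$ with sides $\{k\}$ and $\{l\}$, and to each of these leaves with one side empty. The three bounds add up to $\bar v(S)+\bar v(\{k\})+\bar v(\{l\})\le u(N)=v(N)$.

It remains to treat $S=\{0\}$, that is, to show that $\sum_i\bar v(\{i\})\le v(N)$. Since $(4-m_i)^2\ge8(2-m_i)$, equation (3) gives
$$2\big(\bar v(\{i\})-\pi_i(x)\big)\le\frac{h_i^2}{2-m_i}-m_ix_i^2.\tag{7}$$
Put $m=m_0=\sum_kg_k^2$ and $\mu=1-m>0$. Direct computation gives
$$x_0=\frac{1+\sum_kg_k}{\mu},\qquad h_0=\sum_kg_kx_k=x_0-1,\qquad h_k=g_kx_0,\qquad m_k=\frac{g_k^2}{\mu+g_k^2}\le m .$$
The last inequality and the Cauchy–Schwarz inequality give, respectively,
$$\sum_k\frac{h_k^2}{2-m_k}\le\frac{mx_0^2}{1+\mu},\qquad \sum_km_kx_k^2\ge\frac{h_0^2}{\sum_k(\mu+g_k^2)}=\frac{h_0^2}{1+2\mu}.$$
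Summing (7) over the four agents, we obtain
$$2\Big(\sum_i\bar v(\{i\})-v(N)\Big)\le\frac{\mu}{1+\mu}\Big(\frac{h_0^2}{3-2m}-mx_0^2\Big).\tag{8}$$
Let $r=\sqrt{3m}<\sqrt3$. Then $\sum_kg_k\le r$, so
$$0\le \frac{h_0}{x_0}\le 1-\frac{\mu}{1+r}=\frac{r+r^2/3}{1+r}.$$
Finally,
$$m(3-2m)(1+r)^2-\big(r+\tfrac{r^2}3\big)^2=\tfrac29\,r^3(2+r)(3-r^2)\ge0 .$$
Thus $h_0^2\le m(3-2m)x_0^2$, and the right-hand side of (8) is at most zero. $\Box$

We can now settle the setting of [1], where the market is uniform and the profit is split equally. Let $d_i$ be the degree of $i$.

**Corollary 2** *Let $G$ be connected, with $n\ge2$.*

*(i) If $\sum_id_i(d_i-2)>0$, uniform markets on $G$ with sufficiently small $g$ have no belief-proof allocation.*

*(ii) The equal split is belief-proof in every uniform market on $G$ if and only if $G$ is a single edge or a cycle.*

**Proof:** Take the margin to be $1$. For the adjacency matrix $W$ we have $Q=\sum_id_i(d_i-2)$, which gives (i).

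On an edge or a cycle, the belief-proof allocations form a non-empty convex set that is invariant under rotations. Averaging over the rotations gives the equal split.

Conversely, (3) gives $\bar v(\{i\})=\frac14(1+gd_i)+O(g^2)$ and $v(N)/n=\frac14(1+g\bar d)+O(g^2)$, where $\bar d$ is the average degree. If the equal split is belief-proof for all small $g$, then $G$ is regular. By (i), its degree is at most two. $\Box$

The sum in (i) happens to be the one in the Molloy–Reed criterion for a giant component [14].

Corollary 2 shows that Theorem 3 of [1] holds for all admissible $\gamma$ exactly when $n\le3$. For a numerical example, take $n=4$, $\gamma=-\frac1{10}$ and $a-c=1$. An agent facing the other three produces $\frac{190}{317}$, and each of them produces $\frac{210}{317}$. The agent earns
$$\Big(\frac{190}{317}\Big)^2>\frac5{14}=\frac{v(N)}4 .$$
The proof in [1] fails near its end, where $\gamma$ is taken out of a square root in place of $|\gamma|$.

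> **Answer 2:** *In linear markets with equal margins, the connected networks that are stable for all link strengths and all beliefs are the paths, the cycles and the claw. With equal links and an equal split, only the single edge and the cycles remain.*

On other networks some restriction on beliefs is needed. Our last result gives one that works on every graph. For a linear market, define
$$z=\big(2I-\tfrac32\Gamma\big)^{-1}\alpha,\qquad y_i^*=\tfrac12\alpha_ix_i+x_i(\Gamma z)_i-z_i(\Gamma x)_i .$$
The agents would produce $z$ if each counted half of its effect on the others. The transfers in $y^*$ are of Lindahl type, in the spirit of [3]: each agent pays its marginal benefit for every unit that a neighbor produces beyond $z$. Since $\pi_i(x)=\frac12\alpha_ix_i$ and $\Gamma$ is symmetric, $y^*$ is an allocation.

**Theorem 3** *Consider a linear market on any graph.*

*(i) We have $y^*(S)\ge v^{\mathcal P}(S)$ whenever the belief $\mathcal P$ of $S$ satisfies*
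$$(\Gamma^{\mathcal P}z)_k\le\tfrac12(\Gamma z)_k\qquad\text{for every outsider }k.\tag{9}$$

*(ii) Every $S\ne N$ has a belief with at most two outsider coalitions that satisfies (9). Every further split of these coalitions satisfies (9) as well.*

*(iii) If $\frac12$ in (9) is replaced by a larger constant, there is a uniform market on a clique in which no allocation has property (i).*

**Proof:** (i) Let $q=q^{\mathcal P}$. We know that $0\le q\le x$, and Neumann series give $0\le z\le x$. Define the non-negative matrices and vector
$$E=(I-\Gamma_{SS})^{-1},\qquad M=\Gamma_{TS}E\,\Gamma_{ST},\qquad b=\Gamma_{TS}E\alpha_S .$$
The rows in $S$ of the equations for $q$, $x$ and $z$ give
$$q_S=\tfrac12E(\alpha_S+\Gamma_{ST}q_T),\qquad x_S=\tfrac12E(\alpha_S+2\Gamma_{ST}x_T),\qquad z_S\le\tfrac12E\big(\alpha_S+\tfrac32\Gamma_{ST}z_T\big).$$
In particular,
$$\varphi=\tfrac12b+\tfrac34Mz_T-\Gamma_{TS}z_S\ge0 .$$
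We have $v^{\mathcal P}(S)=q_S^\top(I-\Gamma_{SS})q_S$ and $y^*(S)=\frac12\alpha_S^\top x_S+x_S^\top\Gamma_{ST}z_T-z_S^\top\Gamma_{ST}x_T$. Substituting,
$$4v^{\mathcal P}(S)=\alpha_S^\top E\alpha_S+2b^\top q_T+q_T^\top Mq_T,$$
$$4y^*(S)=\alpha_S^\top E\alpha_S+2b^\top z_T+x_T^\top Mz_T+4\varphi^\top x_T .$$
Since $x_T^\top Mz_T\ge z_T^\top Mz_T$, it follows that
$$4\big(y^*(S)-v^{\mathcal P}(S)\big)\ge4\varphi^\top x_T-\big(2b+M(q_T+z_T)\big)^\top(q_T-z_T).\tag{10}$$

Let $J=2I-\Gamma_{TT}-\Gamma^{\mathcal P}_{TT}-\frac12M$. This symmetric matrix is a Schur complement in $2I-\Gamma-\Gamma^{\mathcal P}$. Its inverse is a block of $(2I-\Gamma-\Gamma^{\mathcal P})^{-1}$, so $J^{-1}\ge0$. The rows in $T$ of the three equations give
$$Jq_T=\alpha_T+\tfrac12b,\qquad Jx_T\ge\alpha_T+b+\tfrac32Mx_T,\qquad Jz_T\ge\alpha_T+\tfrac12b+\tfrac14Mz_T-\varphi .$$
The second relation uses $\Gamma^{\mathcal P}\le\Gamma$, and the third uses (9). The first and third yield $J(q_T-z_T)\le\varphi$. The second shows that $\eta=J^{-1}\big(2b+M(q_T+z_T)\big)$ satisfies
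$$0\le\eta\le2J^{-1}(b+Mx_T)\le2x_T .$$
The term subtracted in (10) is therefore $\eta^\top J(q_T-z_T)\le\eta^\top\varphi\le2\varphi^\top x_T$. This proves (i).

(ii) We use the classical maximum-cut argument. Give each edge $kl$ inside $T$ the weight $g_{kl}z_kz_l$. Split $T$ into two parts, one possibly empty, so as to maximize the weight between them. Moving $k$ to the other part cannot increase this weight. Hence
$$z_k(\Gamma^{\mathcal P}z)_k\le\tfrac12z_k\sum_{l\in T}g_{kl}z_l\le\tfrac12z_k(\Gamma z)_k .$$
This gives (9) if $z_k>0$. If $z_k=0$, then $(\Gamma z)_k=0$ and (9) is trivial. Further splits only decrease $\Gamma^{\mathcal P}$.

(iii) Let the new constant be $\beta$, where we may assume $\frac12<\beta<1$. Take the uniform clique with $n=d+1$ and margin $1$. Let each single agent expect two coalitions, of sizes $s_1=\lfloor\beta d\rfloor$ and $s_2=d-s_1$. As $z$ is constant, the relaxed condition holds.

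Solving (1), as in Theorem 1 of [1], shows that the agent's worth is $C_0^{-2}$, where
$$C_0=2-g\sum_{k=1}^2\frac{s_k(2+g)}{2+2g-gs_k}.$$
Expanding in $g$,
$$C_0^2=4(1-gd)+\big(2d-(s_1-s_2)^2\big)g^2+O(g^3).$$
On the other hand, $v(N)/n=1/(4(1-gd))$. Choose $d$ so large that $(s_1-s_2)^2>2d$, and then choose $g$ small. Every single agent then has worth greater than $v(N)/n$. $\Box$

On the uniform clique, $y^*$ is the equal split, and (9) says that no outsider coalition has more than $(n+1)/2$ members. With this restriction, the conclusion of Theorem 3 of [1] holds for every $n$.

> **Answer 3:** *In a linear market on any network, cooperation is stable if deviators expect each outsider to be cut off from at least half of its links, weighted as in (9). Two suitably chosen outsider coalitions always achieve this.*

## 5 Conclusions

We asked which networks of complements make coalitional beliefs irrelevant. For linear markets satisfying $K$, with arbitrary margins and link strengths, they are the graphs of maximum degree at most two. On these graphs the guarantee extends to concave marginal costs, while convex marginal costs can destroy it on cycles. Equal margins add only the claw. On every graph, linear markets are stable if deviators expect the outsiders to split along a suitably weighted maximum cut. We have not classified the graphs on which every uniform market has some belief-proof allocation, possibly unequal. For that problem, Theorem 2 gives a sufficient condition and Corollary 2(i) a necessary one.
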